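# A Tight $(1/2-o(1))\cdot k/2^k$-Approximation for Non-Monotone Submodular Max-$k$-SAT

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Submodular Max-SAT, an assignment is scored by a monotone submodular function of the set of clauses it satisfies. We ask what happens when this function is only non-negative and submodular. The resulting problem contains both Submodular Max-SAT and Unconstrained Submodular Maximization. For clauses of length at most $k$, we give a $(1/2-o(1))\cdot k/2^k$-approximation in the value oracle model. For a monotone submodular function of arbitrary Boolean constraints of arity $k$, we give a $(1-o(1))\cdot k/2^k$-approximation. Both leading constants are optimal. Thus, as $k$ grows, a monotone submodular objective costs nothing compared with weighted Max-$k$-CSP, and a non-monotone objective over clauses costs exactly a factor of $2$. The algorithms replace the objective by non-negative weights, sampled at a random assignment in which some variables take both truth values, and pass these weights to a semidefinite program.**

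***Keywords*—Submodular Functions, Constraint Satisfaction, Approximation Algorithms**

## I. Introduction

A set function $f$ is *submodular* if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B$. It is *monotone* if $A\subseteq B$ implies $f(A)\le f(B)$. Throughout, $f$ is non-negative and is accessed through a value oracle.

Buchbinder, Feldman, Naor and Schwartz [8] used the double greedy method to obtain optimal ratios for two problems. In Unconstrained Submodular Maximization (USM), $f$ may be non-monotone, and the ratio is $1/2$. In Submodular Max-SAT, one is given a CNF formula with clause set $\mathcal C$ and a monotone $f:2^{\mathcal C}\to\mathbb R^+$. The goal is to maximize $f(C(\phi))$, where $C(\phi)$ is the set of clauses satisfied by the assignment $\phi$. Here the ratio is $3/4$.

The two problems have a natural common generalization, which does not seem to have been studied. In *Non-Monotone Submodular Max-$k$-SAT*, every clause has at most $k$ literals, and $f$ is any non-negative submodular function. USM is the case of one positive unit clause per variable. We also consider *Submodular Max-$k$-CSP*. There $f$ remains monotone, but $\mathcal C$ consists of arbitrary constraints on at most $k$ Boolean variables, each given by its list of satisfying assignments.

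The treatment of Submodular Max-SAT in [8] rests on the fact that $f(C(\phi))$ is a submodular function of the set of true literals. This fails in both new problems. For example, the function that equals $1$ exactly when a given clause is unsatisfied yields a conjunction of $k$ literals. Both problems therefore contain weighted Max-$k$-CSP, whose best algorithms use semidefinite programming. Those algorithms, in turn, need explicit weights, which a value oracle does not supply.

### A. Our Results

We determine the approximability of both problems up to a factor of $1+o(1)$ as $k$ grows. The monotone problem is the simpler one.

**Theorem I.1.** *Submodular Max-$k$-CSP has a randomized polynomial time algorithm with approximation ratio $(1-O(k^{-1/3}))\cdot k/2^k$. Its value queries are non-adaptive.*

Changing one ingredient of this algorithm gives our main result.

**Theorem I.2.** *Non-Monotone Submodular Max-$k$-SAT has a randomized polynomial time algorithm with approximation ratio $(1/2-O(k^{-1/3}))\cdot k/2^k$.*

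Ratios are in expectation, and the running times are polynomial even when $k$ is part of the input. Known hardness results for Max-$k$-CSP show that neither constant can be improved.

**Theorem I.3.** *Assume $NP\not\subseteq BPP$ and fix $\varepsilon>0$. For infinitely many $k$, no randomized polynomial time algorithm has ratio $(1+\varepsilon)k/2^k$ for Submodular Max-$k$-CSP. For infinitely many $k$, none has ratio $(1/2+\varepsilon)k/2^k$ for Non-Monotone Submodular Max-$k$-SAT. If the Unique Games Conjecture also holds, both statements are true for all sufficiently large $k$.*

The ratios in [8] are optimal because of query lower bounds. For our problems the obstacle is computational, and no query lower bound can match the algorithms.

**Theorem I.4.** *With unbounded computation, polynomially many value queries suffice for a $(0.618^k/3)$-approximation to either problem.*

Finally, we consider specific predicates. Let $\Gamma$ be a finite family of Boolean predicates, each applied to distinct variables. Let $\rho$ be the smallest probability with which a uniformly random assignment satisfies a predicate of $\Gamma$.

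**Theorem I.5.** *Max-CSP$(\Gamma)$ with a monotone submodular objective satisfying $f(\emptyset)=0$ has a randomized polynomial time algorithm with a constant ratio above $\rho$ if and only if weighted Max-CSP$(\Gamma)$ has one.*

For instance, by [15], one can beat $1/2$ when maximizing a monotone submodular function of the edges of a cut.

We do not determine the optimal ratios for small fixed $k\ge2$. We also leave open the case of a non-monotone function of arbitrary constraints.

### B. Techniques

Both problems reduce to maximizing a submodular function of a set of satisfied conjunctions. We divide the value of each such set among its members, so that shares are non-negative and can only shrink when the set grows. For a monotone function, marginal values do this. For a non-monotone function, marginal values may be negative, and we obtain the shares by submodular minimization.

The weight of a conjunction is its expected share at a random *extended assignment*, a notion from [8] in which a variable may take both truth values. The same weights then give bounds in two directions. They bound from below the value of every product distribution with small biases. They also bound the optimum from above, provided that conjunctions which the optimum nearly satisfies receive partial credit. Non-monotonicity costs a factor of about $2$ in the second bound and nothing in the first.

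What remains is a linear problem with two extra requirements: the rounding may use only small biases, and it must compete with nearly satisfied conjunctions. We show that both requirements can be met at a cost of $1-o(1)$.

### C. Related Work

Azar, Gamzu and Roth [5] introduced Submodular Max-SAT and gave a $(2/3)$-approximation. The ratio $3/4$ was obtained in [14], and in linear time in [8]. The hardness of USM is due to Feige, Mirrokni and Vondrák [13]. Algorithms for non-monotone objectives under down-closed constraints, such as [1], do not apply here, since the sets $C(\phi)$ do not form a down-closed family. Without down-closedness, a submodular objective can be far harder than a linear one. Examples are matroid bases with non-monotone objectives [21] and, under complexity assumptions, perfect matchings with monotone objectives [11].

For weighted Max-$k$-CSP, Hast [17] obtained $\Omega(k/(2^k\log k))$, Charikar, Makarychev and Makarychev [10] obtained $\Omega(k/2^k)$, and Makarychev and Makarychev [19] reached about $0.62k/2^k$ for large $k$. We recall that a recent preprint of Bakshi [6] obtains $k/2^k$. We do not rely on it, and we claim no novelty for linear objectives. Our semidefinite program is in the spirit of [10], and truncated linear rounding appears in [12]. The hardness results we use are those of Austrin and Mossel [4] and Chan [9].

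Shares that shrink as the set grows are known as cross-monotone cost shares [20]. Agrawal, Ding, Saberi and Ye [2] used them to compare correlated and independent distributions. Making a submodular function monotone by minimizing over supersets is classical [18]. Section IV uses the random subspace argument familiar from Reed–Muller testing [3]. Our contribution is the two-sided reduction from a value oracle to weights (Lemmas II.1 and III.1), together with its consequences.

## II. A $(1-o(1))\cdot k/2^k$-Approximation for Monotone Objectives

Let $\mathcal N$ be the set of variables. A *literal* is an element of $\mathcal N\times\{0,1\}$, and an *extended assignment* is any set of literals. An *assignment* contains exactly one literal of each variable. For $x\in[0,1]^{\mathcal N}$, let $R(x)$ be the assignment that independently gives each variable $u$ the value $1$ with probability $x_u$.

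A *term* is a non-empty set of at most $k$ literals on distinct variables. We work with the following problem. The input is an ordered list $\mathcal T$ of terms, in which repeated terms count as different elements, and a non-negative submodular function $h:2^{\mathcal T}\to\mathbb R^+$. For an extended assignment $L$, let
$$T(L)=\{t\in\mathcal T: t\subseteq L\}.$$
The goal is to find an assignment $\phi$ maximizing $h(T(\phi))$. We denote an optimal assignment by $O$ and its value by $\mathrm{opt}$.

Submodular Max-$k$-CSP has this form. Create a term for each satisfying assignment of each constraint, and let $h(A)$ be the value of $f$ on the constraints having a term in $A$. Then $h(T(\phi))=f(C(\phi))$. The function $h$ is monotone and submodular, because the marginal value of a term is $0$ if its constraint is already represented, and is the marginal value of that constraint otherwise.

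It is convenient to add an empty term $t_0$, which is contained in every extended assignment but is not in the ground set of $h$. Let $\mathcal T_0=\mathcal T\cup\{t_0\}$. A *sharing scheme* for $h$ specifies numbers $\mu_t(A)$, for $A\subseteq\mathcal T$ and $t\in A\cup\{t_0\}$, such that:

- **(S1)** $\mu_t(A)\ge0$.
- **(S2)** $\sum_{t\in A\cup\{t_0\}}\mu_t(A)=h(A)$.
- **(S3)** $\mu_t(A)\ge\mu_t(A')$ whenever $A\subseteq A'$.

Write $A_{<t}$ for the terms of $A$ that precede $t$, and let $A_{\le t}=A_{<t}\cup\{t\}$. If $h$ is monotone, then
$$\mu_{t_0}(A)=h(\emptyset),\qquad \mu_t(A)=h(A_{\le t})-h(A_{<t})\tag{1}$$
is a sharing scheme. The three lemmas of this section hold for every non-negative submodular $h$ and every sharing scheme for it.

Fix $a\in[1/2,1)$. Draw independent uniform numbers $\theta_u\in[0,1]$ for $u\in\mathcal N$, and define
$$L=\{(u,1):\theta_u\le a\}\ \cup\ \{(u,0):\theta_u>1-a\}.$$
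Each literal belongs to $L$ with probability $a$. For $t\in\mathcal T_0$, let $L^t$ consist of $t$ and the literals of $L$ whose variables do not occur in $t$. The *weight* of $t$ is
$$\omega_t=\mathbb E\big[\mu_t(T(L^t))\big].$$

The following lemma is the core of the analysis.

**Lemma II.1.** *For every $x\in[1-a,a]^{\mathcal N}$,*
$$\mathbb E[h(T(R(x)))]\ \ge\ \sum_{t\in\mathcal T_0}\omega_t\cdot\Pr[t\subseteq R(x)].\tag{2}$$
*Moreover,*
$$\mathbb E[h(T(L\cup O))]\ \le\ \sum_{t\in\mathcal T_0}\omega_t\cdot a^{|t\setminus O|}.\tag{3}$$

The next lemma connects the two right hand sides. It concerns explicit weights only, and is proved in Appendix A.

**Lemma II.2.** *Let $k$ be sufficiently large and let $a=(1+k^{-1/3})/2$. There is a randomized polynomial time procedure that, given weights $w_t\ge0$ for $t\in\mathcal T_0$, returns $x\in[1-a,a]^{\mathcal N}$ such that for every assignment $\phi$,*
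$$\mathbb E_x\Big[\sum_{t\in\mathcal T_0} w_t\Pr[t\subseteq R(x)\mid x]\Big]\ \ge\ \gamma_k\sum_{t\in\mathcal T_0} w_t\, a^{|t\setminus\phi|},$$
*where $\gamma_k=(1-O(k^{-1/3}))\cdot k/2^k$.*

The weights can be estimated by sampling, as shown in Appendix B.

**Lemma II.3.** *For $\varepsilon\in(0,1)$, one can compute numbers $w_t\ge0$ such that, with probability at least $1-\varepsilon$,*
$$w_t\le\omega_t\ \text{ for all } t\in\mathcal T_0,\qquad \sum_{t\in\mathcal T_0}(\omega_t-w_t)\le\varepsilon\cdot\mathrm{opt}.$$
*This takes time polynomial in the input size and $1/\varepsilon$, and uses only non-adaptive evaluations of $h$ and $\mu$.*

> **Algorithm 1:** ShareAndRound$(\mathcal T,h,\mu)$
>
> 1. Let $a\leftarrow(1+k^{-1/3})/2$.
> 2. Compute weights $w$ by Lemma II.3, with $\varepsilon=1/k$.
> 3. Compute $x$ by applying Lemma II.2 to $w$.
> 4. **Return** $R(x)$.

We first derive the guarantee of Algorithm 1 from the lemmas.

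*Proof of Theorem I.1:* We may assume that $k$ is large. Condition on weights $w$ that satisfy the conclusion of Lemma II.3. By (2) and Lemma II.2, the expected value of the output is at least
$$\gamma_k\sum_t w_t\,a^{|t\setminus O|}\ \ge\ \gamma_k\Big(\sum_t\omega_t\,a^{|t\setminus O|}-\frac{\mathrm{opt}}k\Big).$$
Now apply (3), and use $h\ge0$ for the event that the estimation fails. The value $ALG$ of the output satisfies
$$\mathbb E[ALG]\ \ge\ \Big(1-\frac1k\Big)\gamma_k\Big(\mathbb E[h(T(L\cup O))]-\frac{\mathrm{opt}}k\Big).\tag{4}$$
This holds for every sharing scheme. For monotone $h$ we use scheme (1), whose evaluation is non-adaptive. Monotonicity gives $h(T(L\cup O))\ge h(T(O))=\mathrm{opt}$, and the theorem follows. ■

*Proof of Lemma II.1:* Generate $\phi=R(x)$ from the same numbers as $L$, by giving $u$ the value $1$ exactly when $\theta_u\le x_u$. Since $1-a\le x_u\le a$, we have $\phi\subseteq L$.

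Suppose $t\subseteq\phi$. As $\phi$ is an assignment, it coincides with $t$ on the variables of $t$, and so $\phi\subseteq L^t$. By (S2) and (S3),
$$h(T(\phi))=\sum_{t\in\mathcal T_0:\,t\subseteq\phi}\mu_t(T(\phi))\ \ge\ \sum_{t\in\mathcal T_0}\mathbf 1[t\subseteq\phi]\cdot\mu_t(T(L^t)).$$
The indicator depends only on the numbers $\theta_u$ of the variables in $t$, while $L^t$ depends only on the others. Taking expectations gives (2).

For the second inequality, note that $t\subseteq L\cup O$ implies $L^t\subseteq L\cup O$. Hence (S2) and (S3) now give
$$h(T(L\cup O))\ \le\ \sum_{t\in\mathcal T_0}\mathbf 1[t\subseteq L\cup O]\cdot\mu_t(T(L^t)).$$
The two factors of each summand are again independent. The literals of $t\setminus O$ have distinct variables, so the indicator has expectation $a^{|t\setminus O|}$. This proves (3). ■

## III. A $(1/2-o(1))\cdot k/2^k$-Approximation for Non-Monotone Objectives

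Consider an instance of Non-Monotone Submodular Max-$k$-SAT. Empty clauses and tautologies have the same status under all assignments, so we fix their status in $f$ and remove them. For every remaining clause $c$, let $t_c$ be the term consisting of the negations of its literals. Define
$$h(A)=f(\{c\in\mathcal C: t_c\notin A\}).$$
Complementation preserves submodularity, and $h(T(\phi))=f(C(\phi))$. We are therefore in the setting of Section II.

The proof of Theorem I.1 used monotonicity twice: to obtain non-negative shares, and to compare $T(L\cup O)$ with $T(O)$. The next two lemmas replace these two uses.

**Lemma III.1.** *Every non-negative submodular function has a sharing scheme that can be evaluated in polynomial time with a value oracle.*

**Lemma III.2** ([7, Lemma 2.2])**.** *Let $g$ be non-negative and submodular. If a random set $S$ contains each element with probability at most $p$, not necessarily independently, then $\mathbb E[g(S)]\ge(1-p)\,g(\emptyset)$.*

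Together with (4), these lemmas yield the main theorem.

*Proof of Theorem I.2:* Run Algorithm 1 with the scheme of Lemma III.1. A term $t\notin T(O)$ belongs to $T(L\cup O)$ with probability $a^{|t\setminus O|}\le a$. Apply Lemma III.2 to $g(S)=h(T(O)\cup S)$ on the ground set $\mathcal T\setminus T(O)$. This gives
$$\mathbb E[h(T(L\cup O))]\ \ge\ (1-a)\cdot\mathrm{opt}.\tag{5}$$
Since $1-a=1/2-k^{-1/3}/2$, substituting (5) into (4) completes the proof. ■

We now construct the scheme.

*Proof of Lemma III.1:* For $B\subseteq A\subseteq\mathcal T$, let
$$\psi(B,A)=\min\{h(S):B\subseteq S\subseteq A\}.$$
Computing $\psi$ is a submodular minimization problem, which is solvable in polynomial time [16]. Define
$$\mu_{t_0}(A)=\psi(\emptyset,A),\qquad \mu_t(A)=\psi(A_{\le t},A)-\psi(A_{<t},A)\quad(t\in A).$$
Property (S1) holds because $\psi$ is non-negative and is non-decreasing in its first argument. The shares add up to $\psi(A,A)=h(A)$, which is (S2). Property (S3) holds for $t_0$ because $\psi$ is non-increasing in its second argument.

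Finally, let $t\in A\subseteq A'$. Let $S$ attain $\psi(A_{\le t},A)$, and let $S'$ attain $\psi(A'_{<t},A')$. Then
$$A'_{\le t}\subseteq S\cup S'\subseteq A'\qquad\text{and}\qquad A_{<t}\subseteq S\cap S'\subseteq A.$$
By submodularity,
$$\psi(A_{\le t},A)+\psi(A'_{<t},A')\ \ge\ h(S\cup S')+h(S\cap S')\ \ge\ \psi(A'_{\le t},A')+\psi(A_{<t},A).$$
Rearranging gives $\mu_t(A)\ge\mu_t(A')$. ■

*A Note on Small $k$:* Inequalities (2), (3) and (5) hold for every $a\in[1/2,1)$. With $a=1/2$, they show that a uniformly random assignment has expected value at least $2^{-k}\sum_t\omega_t\ge2^{-(k+1)}\mathrm{opt}$. This extends the bound of $1/4$ for a random set in USM [13], and gives the ratio $\Omega(k/2^k)$ for bounded $k$ as well.

### A. Tightness

We use two results about weighted Boolean Max-$k$-CSP. Each holds for every $\delta>0$.

- If $k=2^r-1\ge3$, it is NP-hard to achieve the ratio $(k+1)/2^k+\delta$ [9].
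- Under the Unique Games Conjecture, for $k\ge3$ it is NP-hard to achieve the ratio $(k+O(k^{0.525}))/2^k+\delta$ [4].

*Proof of Theorem I.3:* Weighted Max-$k$-CSP is the special case of Submodular Max-$k$-CSP in which $f$ is linear. This proves the claims about that problem.

For the non-monotone problem, start from an instance of weighted Max-$(k+1)$-CSP. Replace each constraint by its satisfying assignments, viewed as conjunctions $t$ that inherit its weight $w_t$. The value of every assignment is unchanged.

For each $t$, choose a literal $\ell\in t$ and create two new clauses. The first is the unit clause $c_t=(\ell)$. The second, $c'_t$, is the disjunction of the negations of the literals in $t\setminus\{\ell\}$. Both have length at most $k$. Let
$$f(S)=\sum_t w_t\cdot\mathbf 1[c_t\in S\text{ and }c'_t\notin S].$$
This is the cut function of a weighted digraph, so it is non-negative and submodular. An assignment satisfies $c_t$ and violates $c'_t$ exactly when it satisfies $t$. Hence the reduction preserves all values. The two results above, applied with arity $k+1$, give hardness
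$$\frac{k+o(k)}{2^{k+1}}=\Big(\frac12+o(1)\Big)\frac k{2^k}.\qquad■$$

## IV. Query Complexity and Specific Predicates

### A. A $(0.618^k/3)$-Approximation with Polynomially Many Queries

The weights of Section II carry more information than a polynomial time algorithm can use.

*Proof of Theorem I.4:* Let $a=(\sqrt5-1)/2>0.618$, so that $1-a=a^2$. Compute $w$ by Lemmas II.3 and III.1 with $\varepsilon=0.01$. By exhaustive search, which needs no further queries, find an assignment $\phi$ maximizing $\sum_t w_t a^{|t\setminus\phi|}$. Output the assignment obtained by flipping each variable of $\phi$ independently with probability $1-a$.

A term $t$ with $|t\setminus\phi|=j$ is satisfied with probability $a^{|t|-j}a^{2j}\ge a^ka^j$. If the estimation succeeds, then (2), the choice of $\phi$, (3) and (5) bound the expected value from below by
$$a^k\sum_t w_t\,a^{|t\setminus O|}\ \ge\ a^k(1-a-\varepsilon)\cdot\mathrm{opt}.$$
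The theorem follows since $(1-\varepsilon)(1-a-\varepsilon)>1/3$. ■

### B. Beating the Random Assignment

For Theorem I.5, we split $f$ into a linear part and a non-negative, generally non-monotone, remainder. The next lemma says that a random assignment collects a constant fraction of the remainder. Let $D=2^{2k+1}-1$ and $K=D\cdot2^D$, and let $R$ be a uniformly random assignment.

**Lemma IV.1.** *Let $\mathcal C$ be a set of Boolean constraints of arity at most $k$. Let $g:2^{\mathcal C}\to\mathbb R^+$ be submodular with $g(\emptyset)=0$. Then $g(C(\phi))\le K\cdot\mathbb E[g(C(R))]$ for every assignment $\phi$.*

*Proof of Theorem I.5:* Weighted instances are a special case of submodular ones, which gives one direction. For the other, suppose that weighted Max-CSP$(\Gamma)$ has an $\alpha$-approximation with $\rho<\alpha\le1$. Let $k$ be the largest arity in $\Gamma$.

Order the constraints and set $w_c=f(\mathcal C_{\le c})-f(\mathcal C_{<c})\ge0$. Then $w(\mathcal C)=f(\mathcal C)\ge\mathrm{opt}$, and submodularity gives $w(S)\le f(S)$ for all $S$. Hence $g=f-w$ satisfies the assumptions of Lemma IV.1. Let $\Delta=\mathbb E[g(C(R))]$.

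The assignment $R$ has expected value
$$\mathbb E[w(C(R))]+\Delta\ \ge\ \rho\cdot\mathrm{opt}+\Delta.$$
Running the $\alpha$-approximation on the weights $w$ gives an assignment whose expected value under $f$ is at least
$$\alpha\cdot w(C(O))=\alpha\big(\mathrm{opt}-g(C(O))\big)\ \ge\ \alpha\cdot\mathrm{opt}-K\Delta.$$
Return the better of the two assignments. Averaging the two bounds with coefficients $K/(K+1)$ and $1/(K+1)$ cancels $\Delta$, and gives the ratio $\rho+(\alpha-\rho)/(K+1)$. ■

*Proof of Lemma IV.1:* We may assume that $C(\phi)\neq\emptyset$. View assignments as vectors over $\mathbb F_2$, and draw $r_1,\dots,r_{2k+1}$ independently and uniformly. For each of the $D$ non-zero vectors $\sigma\in\mathbb F_2^{2k+1}$, the assignment $R_\sigma=\phi+\sum_i\sigma_ir_i$ is uniformly distributed.

For any set of at most $2k$ variables, some $R_\sigma$ agrees with $\phi$ on all of them. Indeed, this requirement is a system of at most $2k$ homogeneous linear equations in $2k+1$ unknowns.

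For $c\in C(\phi)$, let $I_c$ be the intersection of all the sets $C(R_\sigma)$ that contain $c$. By the previous paragraph, there is at least one such set. Moreover, for every $c'\notin C(\phi)$, some $R_\sigma$ satisfies $c$ and violates $c'$. Thus $c\in I_c\subseteq C(\phi)$, and $C(\phi)$ is the union of the sets $I_c$. At most $2^D$ of these sets are distinct.

Since $g$ is non-negative and submodular, both $g(A\cup B)$ and $g(A\cap B)$ are at most $g(A)+g(B)$. Consequently,
$$g(C(\phi))\le2^D\sum_{\sigma\neq0}g(C(R_\sigma)).$$
Taking expectations proves the lemma. ■

## References

[1] V. Aggarwal and D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072, 2026.

[2] S. Agrawal, Y. Ding, A. Saberi, and Y. Ye. Correlation robust stochastic optimization. In *SODA*, 2010.

[3] N. Alon, T. Kaufman, M. Krivelevich, S. Litsyn, and D. Ron. Testing Reed–Muller codes. *IEEE Trans. Inf. Theory*, 51(11), 2005.

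[4] P. Austrin and E. Mossel. Approximation resistant predicates from pairwise independence. *Computational Complexity*, 18(2), 2009.

[5] Y. Azar, I. Gamzu, and R. Roth. Submodular Max-SAT. In *ESA*, 2011.

[6] A. Bakshi. On the approximability of Boolean Max-$k$-CSP. Preprint, 2026. Cited from memory and not verified.

[7] N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. Submodular maximization with cardinality constraints. In *SODA*, 2014.

[8] N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. A tight linear time $(1/2)$-approximation for unconstrained submodular maximization. In *FOCS*, 2012.

[9] S. O. Chan. Approximation resistance from pairwise-independent subgroups. *J. ACM*, 63(3), 2016.

[10] M. Charikar, K. Makarychev, and Y. Makarychev. Near-optimal algorithms for maximum constraint satisfaction problems. *ACM Trans. Algorithms*, 5(3), 2009.

[11] C. Chekuri, L. Rohwedder, N. Singer, J. Vondrák, and R. Zenklusen. Submodular maximization over bipartite perfect matchings and matroid intersection bases. arXiv:2609.21696, 2026.

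[12] U. Feige and M. Langberg. The RPR$^2$ rounding technique for semidefinite programs. *J. Algorithms*, 60(1), 2006.

[13] U. Feige, V. S. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 40(4), 2011.

[14] M. Feldman, J. Naor, and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. In *FOCS*, 2011.

[15] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 42(6), 1995.

[16] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[17] G. Hast. Approximating Max $k$CSP: outperforming a random assignment with almost a linear factor. In *ICALP*, 2005.

[18] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer, 1983.

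[19] K. Makarychev and Y. Makarychev. Approximation algorithm for non-Boolean Max-$k$-CSP. *Theory of Computing*, 10, 2014.

[20] H. Moulin and S. Shenker. Strategyproof sharing of submodular costs: budget balance versus efficiency. *Economic Theory*, 18(3), 2001.

[21] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 42(1), 2013.

## Appendix

### A. Proof of Lemma II.2

We may assume that every $t\in\mathcal T_0$ has exactly $k$ literals. To arrange this, add $k$ new variables, pad the shorter terms with their positive literals, and extend $\phi$ by giving the new variables the value $1$. Padding does not change $|t\setminus\phi|$, and can only lower the probability that $t$ is satisfied.

Set
$$b=k^{-1/3},\qquad\lambda=\sqrt{2/k},\qquad J=\lceil8\ln k\rceil.$$
For large $k$ we have $b\le1/2$, and so $a^J\le(3/4)^J\le k^{-2}/2$.

Our semidefinite program has a unit vector $v_\ell$ for each literal $\ell$, with $v_{(u,0)}=-v_{(u,1)}$, and a vector $p_t$ for each term. Writing $z_t=\|p_t\|^2$, the program is
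$$\begin{aligned}
\max\quad&\sum_t w_tz_t\\
\text{s.t.}\quad&z_t\le1&&\text{for all }t,\\
&|\langle p_t,v_\ell\rangle|\le z_t&&\text{for all }t\text{ and }\ell\in t,\\
&\sum_{\ell\in t}\langle p_t,v_\ell\rangle\ge(k-2J)\,z_t&&\text{for all }t.
\end{aligned}$$

Let $[y]_b$ denote the point of $[-b,b]$ nearest to $y$.

> **Algorithm 2:** SmallBiasRounding$(\mathcal T_0,w)$
>
> 1. Find a feasible solution of the program whose value is within $(k^{-2}/2)\sum_tw_t$ of the optimum.
> 2. Draw a standard Gaussian vector $G$.
> 3. **Return** $x$, where $x_u=\frac12\big(1+[\lambda\langle G,v_{(u,1)}\rangle]_b\big)$.

The output lies in $[1-a,a]^{\mathcal N}$, since $a=(1+b)/2$. Its analysis reduces to a bound for a single term.

**Lemma A.1.** *For every term $t$, over the randomness of both $G$ and $R(x)$,*
$$\Pr[t\subseteq R(x)]\ \ge\ (1-O(k^{-1/3}))\cdot2^{-k}\cdot\max\{kz_t,\,1/e\}.$$

*Proof of Lemma II.2:* Fix an assignment $\phi$ and a unit vector $v$. Put $v_\ell=v$ for $\ell\in\phi$, and $v_\ell=-v$ otherwise. Put $p_t=v$ if $|t\setminus\phi|\le J$, and $p_t=0$ otherwise. This solution is feasible. Therefore, the solution found in Step 1 satisfies
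$$\sum_tw_t(z_t+k^{-2})\ \ge\sum_{t:\,|t\setminus\phi|\le J}w_t+\frac{k^{-2}}2\sum_tw_t\ \ge\ \sum_tw_t\,a^{|t\setminus\phi|}.$$
In addition, $k(z_t+k^{-2})\le(1+e/k)\max\{kz_t,1/e\}$. Lemma A.1 thus gives
$$\Pr[t\subseteq R(x)]\ge(1-O(k^{-1/3}))\cdot\frac k{2^k}\cdot(z_t+k^{-2}).$$
Multiply by $w_t$ and sum over $t$. ■

*Proof of Lemma A.1:* Write $z=z_t$. Given $G$, the term is satisfied with probability $2^{-k}\Phi(G)$, where
$$\Phi(G)=\prod_{\ell\in t}\big(1+[\lambda\langle G,v_\ell\rangle]_b\big).$$
For any fixed vector $s$, a change of variables and Jensen's inequality give
$$\mathbb E[\Phi(G)]=\mathbb E\Big[\Phi(G+s)\,e^{-\langle G,s\rangle-\|s\|^2/2}\Big]\ \ge\ \exp\Big(\mathbb E[\ln\Phi(G+s)]-\frac{\|s\|^2}2\Big).\tag{6}$$

We bound the logarithm by the inequality
$$\ln(1+[y]_b)\ \ge\ y-\frac{y^2}2-|y|^3-\frac{y^6}{b^5}\qquad(y\in\mathbb R).\tag{7}$$
For $|y|\le b\le1/2$, it follows from the Taylor series, even without the last summand. For $y<-b$, it follows from the case $y=-b$, because $y-y^2/2-|y|^3$ is increasing on the negative axis. For $y>b$, the left hand side is positive, while the right hand side is negative because $y\le y^6/b^5$.

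Let
$$\zeta=\min\Big\{z,\frac{1+\ln k}k\Big\},\qquad s=\frac{2\zeta}{\lambda z}\,p_t,$$
with $s=0$ if $z=0$. For $z>0$ we have $\|s\|^2/2=k\zeta^2/z$, so in all cases $\|s\|^2/2\le k\zeta$.

For $\ell\in t$, the variable $y_\ell=\lambda\langle G+s,v_\ell\rangle$ is Gaussian with variance $2/k$. By the constraints of the program, its mean $m_\ell$ satisfies
$$|m_\ell|\le2\zeta,\qquad\sum_{\ell\in t}m_\ell\ge2\zeta(k-2J).$$
Since $\zeta=O(\ln k/k)$, we obtain
$$\begin{aligned}
\sum_{\ell\in t}\mathbb E[y_\ell]&\ge2k\zeta-O(\ln^2k/k),&\qquad\sum_{\ell\in t}\mathbb E[y_\ell^2/2]&\le1+O(\ln^2k/k),\\
\sum_{\ell\in t}\mathbb E[|y_\ell|^3]&=O(k^{-1/2}),&\sum_{\ell\in t}\mathbb E[y_\ell^6/b^5]&=O(k^{-1/3}).
\end{aligned}$$
Combining these estimates with (6) and (7) yields
$$\mathbb E[\Phi(G)]\ \ge\ \exp\big(k\zeta-1-O(k^{-1/3})\big).$$
Clearly $e^{k\zeta-1}\ge1/e$. If $\zeta=z$, then $e^{k\zeta-1}\ge kz$ by the inequality $e^{y-1}\ge y$. Otherwise, $e^{k\zeta-1}=k\ge kz$. ■

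### B. Proof of Lemma II.3

Let $M=|\mathcal T_0|$ and $W=\max_{t\in\mathcal T_0}h(T(t))$, where a term is viewed as an extended assignment. Computing $W$ takes $M$ queries.

We first show that $W\le2\cdot\mathrm{opt}$. Given $t$, choose two assignments $\phi,\phi'$ that contain $t$ and disagree on every other variable. Then $T(t)=T(\phi)\cap T(\phi')$. Submodularity and non-negativity give
$$h(T(t))\le h(T(\phi))+h(T(\phi'))\le2\cdot\mathrm{opt}.$$

Next, for every extended assignment $L'$, the set $T(L')$ is the union of the sets $T(t)$ over all $t\in\mathcal T_0$ with $t\subseteq L'$. Hence $h(T(L'))\le MW$. By (S1) and (S2), every value $\mu_t(T(L^t))$ lies in $[0,MW]$. In particular, if $W=0$ then all weights vanish and we are done.

Otherwise, let $\delta=\varepsilon W/(4M)$. For each $t$, let $\hat\omega_t$ be the average of $O(M^4\varepsilon^{-2}\log(2M/\varepsilon))$ independent samples of $\mu_t(T(L^t))$. Neither the number of samples nor the sampled sets depend on any oracle answer. By Hoeffding's inequality and a union bound, with probability at least $1-\varepsilon$ we have $|\hat\omega_t-\omega_t|\le\delta$ for all $t$.

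Set $w_t=\max\{\hat\omega_t-\delta,0\}$. On the above event, $\omega_t-2\delta\le w_t\le\omega_t$ for all $t$, and therefore
$$\sum_{t\in\mathcal T_0}(\omega_t-w_t)\le2\delta M=\frac{\varepsilon W}2\le\varepsilon\cdot\mathrm{opt}.\qquad■$$
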